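\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\def\Kc{{\cal K}}
\def\Hc{{\cal H}}
\def\Ic{{\cal I}}
\def\Cc{{\cal C}}
\def\Mc{{\cal M}}
\def\Lc{{\cal L}}
\def\Tc{{\cal T}}
\def\pf{\noindent{\bf Proof.} }
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}
\title{Optimal insurance demand under marked point process shocks:\\ when does a richer agent buy less insurance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent who consumes, saves and insures against the claims of a marked point process, and whose wealth must stay nonnegative. In one period, decreasing absolute risk aversion (DARA) implies that the demand for insurance falls with wealth. We determine the claim distributions for which this law of Mossin survives in continuous time. When any contract may be chosen, the law holds for all DARA utilities and all regime-dependent coefficients if and only if the claim size has a nonincreasing density. The same condition characterizes the inheritance of DARA by the value function. Under proportional insurance no bounded claim distribution has these properties, and the law fails even for power utility, Poisson shocks and constant coefficients. For bounded nonincreasing densities, we also prove that the consumption function of a CRRA agent is always concave if and only if relative risk aversion is at least two.
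\end{abstract}

\noindent{\bf Key words:} Optimal insurance; deductible; decreasing absolute risk aversion; state constraint; dynamic programming; consumption function.

\medskip
\noindent{\bf MSC Classification (2020):} 91G05, 93E20, 91B16, 60G55.

\section{Introduction}

We ask how the optimal insurance demand depends on wealth when claims arrive over time and bankruptcy is forbidden. In one period the answer is classical. Arrow \cite{arrow} proved that a deductible is the best contract when the premium is proportional to the expected indemnity. Mossin \cite{mossin} proved that an agent with decreasing absolute risk aversion (DARA) retains more risk when richer, both with a deductible and with proportional insurance. We call this property Mossin's law. It can be deduced from the fact that a more risk averse agent, in the sense of Pratt \cite{pratt}, buys more insurance (see Schlesinger \cite{schl}). It is also the benchmark of empirical work. Gropper and Kuhnen \cite{gk} and Armantier et al.\ \cite{aft} found that richer households buy more cover, and they present this as a puzzle. Rampini and Viswanathan \cite{rv} obtained such a pattern from limited enforcement.

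The continuous-time problem goes back to Briys \cite{briys} and Gollier \cite{gol}. Touzi \cite{touzi} treated marked point processes by duality. Moore and Young \cite{my} showed that the best per-claim contract is a deductible determined by the marginal value of wealth. Mnif \cite{mnif}, building on Mnif and Pham \cite{mp}, studied proportional insurance under a non-bankruptcy constraint and described the dual value function by a variational inequality. These characterizations reduce Mossin's law to a property of the \emph{value function}: the law holds if this function is DARA. But the value function is rarely explicit, and its curvature depends on the constraint and on all future insurance decisions.

The inheritance of DARA is understood in other settings. Neave \cite{neave} and Carroll and Kimball \cite{ck} studied consumption and saving, and the latter deduced that the consumption function is concave; see Ma et al.\ \cite{mst} for borrowing constraints. Borell \cite{borell} and Xia \cite{xia} obtained monotonicity and comparison theorems in the complete Black--Scholes market. In an incomplete market, Roy and Wagenvoort \cite{rw} showed that a single optimization may destroy DARA, and they gave a sufficient condition for its preservation. We know of no earlier criterion for the dynamic insurance problem.

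In this paper we give an exact criterion, and it involves only the claim distribution. The model includes consumption, interest, income risk, Markov-modulated claims and the non-bankruptcy constraint. If all contracts are available and the claim density is nonincreasing, then the value function inherits DARA, and a richer agent retains more risk at every date and in every scenario (Theorem \ref{main}). For every other claim distribution, Mossin's law fails for some power utility and some premium loading that changes once (Theorem \ref{converse}). Exponential and Pareto (Lomax) claims are thus on one side of the line, and lognormal claims are on the other.

Three further results complete the picture. With proportional contracts, the same failure occurs for every bounded claim distribution, and for Poisson shocks it occurs in the constant coefficient model of \cite{mnif} itself (Theorem \ref{poisson}). The concavity theorem of Carroll and Kimball, which holds for every relative risk aversion $\gamma$ without insurance, survives exactly when $\gamma\geq2$ (Theorem \ref{cons}). Finally, a more risk averse agent may buy less insurance even when the density is nonincreasing (Theorem \ref{nopratt}), so the classical route to Mossin's law is closed.

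The proof rests on a one-period inequality. When wealth rises, the deductible moves, and some claims pass from the insured to the uninsured range. This adds a term of the wrong sign to the derivative of the risk tolerance. We show that the claims below the deductible compensate for it when the density is nonincreasing. The same computation produces the threshold $\gamma=2$.

Section 2 sets up the model. Section 3 treats the one-period problem, Section 4 proves Mossin's law, and Section 5 shows that the hypotheses are sharp. The longer technical proofs are in the Appendix.

\section{Problem formulation}

Fix a horizon $T$. The regime $J$ is a finite-state Markov chain with generator $(q_{ij})$. Given $J$, the claims form a Poisson random measure $\mu(ds,dz)$ with intensity $\lambda_{J_s}G_{J_s}(dz)ds$. Here $\lambda_i>0$, and $G_i$ is a probability on $(0,\infty)$ with finite mean. We write $\bar G_i(z)=G_i((z,\infty))$. The filtration is generated by $J$ and $\mu$.

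A contract is a Borel function $R$ with $0\leq R(z)\leq z$, the part of a claim $z$ that the agent retains. In regime $i$ its premium rate is $\kappa_i\lambda_i\int(z-R)\,dG_i$, where $\kappa_i>1$ is the loading factor. We consider two menus. The \emph{general menu} contains all contracts. The \emph{proportional menu} contains the contracts $R(z)=\theta z$, $\theta\in[0,1]$, and is used only for bounded claims.

Let $r_i\geq0$ be the interest rate and $a_i\geq0$ the income rate left after paying for full cover. A strategy consists of a predictable consumption rate $c_s\geq0$ and a predictable contract $R_s$ from the menu. Starting from $X_t=x$ and $J_t=i$, the wealth follows
\begin{equation}
dX_s=b_{J_s}(X_s,c_s,R_s)\,ds-\int R_s(z)\,\mu(ds,dz),\qquad
b_i(x,c,R):=r_ix+a_i-c+\kappa_i\lambda_i\int R\,dG_i .
\end{equation}
The strategy is admissible if $X_s\geq0$ on $[t,T]$ a.s. This forces $R_s\leq X_{s^-}$ a.e. Moreover
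\begin{equation}\label{bound}
X_s\leq x+K(1+x)(s-t),\qquad \int_t^Tc_s\,ds\leq K(1+x).
\end{equation}
Throughout, $K$ denotes a constant whose value is not fixed. For a discount rate $\delta\geq0$, the value function is
\begin{equation}
v(t,x,i):=\sup E\Big[\int_t^Te^{-\delta(s-t)}u(c_s)\,ds+e^{-\delta(T-t)}U(X_T)\Big].
\end{equation}
The utilities $u$ and $U$ are $C^1$, strictly increasing and strictly concave on $(0,\infty)$, and $u'(\infty)=0$. Their values at $0$ are their limits, possibly $-\infty$. We also allow the model \emph{without consumption}, in which $c$ and $u$ are deleted from all statements and proofs. The model of \cite{mnif}, with a loaded premium, has one regime, the proportional menu, no consumption, $r=\delta=0$ and $U(x)=x^\eta/\eta$. Its parameters are $\beta=\kappa\lambda\int z\,dG$ and $\alpha=a+\beta$.

\begin{Lemma}\label{basic}
The function $v$ is finite and continuous for $x>0$. It is strictly increasing and strictly concave in $x$, and $v(t,0,i)=v(t,0^+,i)$. For $x>0$ there is an optimal strategy, unique up to null sets.
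\end{Lemma}
\pf See Appendix.\ep

For $\varphi=(\varphi_j)_j$ we set
\[
\Lc^R\varphi(x,i):=\lambda_i\int\big[\varphi_i(x-R)-\varphi_i(x)\big]dG_i+\sum_jq_{ij}\varphi_j(x)-\delta\varphi_i(x).
\]
A point $(t,x,i)$ with $x>0$ is \emph{regular} if $v_x(t,x,i)$ exists. For given $(t,i)$ this excludes at most countably many $x$. At a regular point let
\[
\Hc(c,R):=u(c)+b_i(x,c,R)\,v_x(t,x,i)+\Lc^Rv(t,\cdot)(x,i),
\]
and let $H(t,x,i)$ be the supremum of $\Hc$ over $c\geq0$ and the contracts $R\leq x$ of the menu.

\begin{Lemma}\label{feedback}
1) At a regular point this supremum has a unique maximizer $(c^*,R^*)(t,x,i)$. If $t<T$, the averages over $[t,t+h]$ of the optimal strategy started at $(t,x,i)$ converge a.s.\ to $(c^*,R^*)$ as $h\downarrow0$, weakly in $\mathbb R\times L^2(G_i)$, and
\begin{equation}\label{hjb}
v(t,x,i)=v(t+h,x,i)+hH(t,x,i)+o(h).
\end{equation}
2) For $x>0$ we have $v(T-h,x,i)=U(x)+hH(T,x,i)+o(h)$.\\
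3) If all points are regular, then the optimal strategy satisfies $(c_s,R_s)=(c^*,R^*)(s,X_{s^-},J_{s^-})$ a.e.\ on $\{X_{s^-}>0\}$.
\end{Lemma}
\pf See Appendix.\ep

So $R^*$ is the contract bought at $(t,x,i)$. For the general menu, pointwise maximization gives $R^*(z)=z\wedge d(t,x,i)$, with the deductible
\begin{equation}\label{ded}
d(t,x,i):=\mathop{\rm argmax}_{0\leq\theta\leq x}\big\{\kappa_iv_x(t,x,i)\,\theta+v(t,x-\theta,i)\big\},\qquad d(t,0,i):=0.
\end{equation}
The terms of $\Hc$ that contain $\lambda_i$ then add up to
\begin{equation}\label{ham}
\lambda_i\int_0^x\bar G_i(z)\big(\kappa_iv_x(t,x,i)-v_x(t,x-z,i)\big)_+dz .
\end{equation}

\begin{Definition}
Mossin's law holds in a model if $R^*(t,x,i)\leq R^*(t,x',i)$, $G_i$-a.e., for all pairs of regular points with $t<T$ and $x<x'$.
\end{Definition}

\begin{Definition}
Let $\ell_0(y)=-\log y$, and $\ell_p(y)=(y^{-p}-1)/p$ for $p>0$. The class $\Kc_p$ consists of the concave $C^1$ functions $\varphi$ on $(0,\infty)$ such that $\varphi'>0$ and $\ell_p(\varphi')$ is concave. We set $\varphi(0)=\varphi(0^+)$.
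\end{Definition}

If $\varphi$ is $C^3$ with risk aversion $A=-\varphi''/\varphi'>0$, then $\varphi\in\Kc_p$ means $(1/A)'\geq p$. Thus $\Kc_0$ is the DARA class, and it contains every $\Kc_p$. The CRRA utility with $\varphi'(x)=x^{-\gamma}$ lies in $\Kc_p$ if and only if $p\leq1/\gamma$.

\section{One-period optimization problem}

In this section $0\leq p\leq1/2$. We first collect the operations that do not involve insurance. Stability under sums and under optimal sharing is classical \cite{pratt,neave,ck}. We call $\varphi\in\Kc_p$ \emph{smooth} if it is $C^\infty$ on $(0,\infty)$, $\varphi''<0$, $\varphi'(0^+)=\infty$ and $\varphi(0)$ is finite.

\begin{Lemma}\label{closure}
1) The class $\Kc_p$ is stable under positive linear combinations, and under $\varphi\mapsto\varphi(\alpha\,\cdot+\beta)$ for $\alpha>0$, $\beta\geq0$.\\
2) A finite and strictly increasing pointwise limit of elements of $\Kc_p$ lies in $\Kc_p$.\\
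3) If $\varphi\in\Kc_p$ is finite at $0$, it is a locally uniform limit on $[0,\infty)$ of smooth elements of $\Kc_p$.\\
4) If $\varphi_1,\varphi_2\in\Kc_p$ are finite at $0$, then $\psi(x)=\max_{0\leq\xi\leq x}\{\varphi_1(\xi)+\varphi_2(x-\xi)\}$ lies in $\Kc_p$.
\end{Lemma}
\pf
1) Only sums need an argument. For $p=0$, a sum of log-convex functions is log-convex. For $p>0$, the map $(s,s')\mapsto(s^{-1/p}+s'^{-1/p})^{-p}$ is concave and increasing.

2) The derivatives converge to a positive number at each point where the limit is differentiable. So the concave functions $\ell_p(\varphi_n')$ converge on a dense set, and hence locally uniformly to a concave function \cite[Theorems 24.5 and 10.8]{rock}.

3) Take $\int\varphi(x+s/n)\chi(s)\,ds+\sqrt x/n$, where $\chi$ is a $C^\infty$ density supported in $(0,1)$, and use 1) and 2).

4) By 2) and 3) we may assume that both functions are smooth. At the optimum, $\psi'(x)=\varphi_1'(\xi)=\varphi_2'(x-\xi)$. Hence the inverse of $\ell_p(\psi')$ is the sum of the inverses of $\ell_p(\varphi_1')$ and $\ell_p(\varphi_2')$, which are increasing and convex.\ep

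Let $L\geq0$ be an integrable loss with $\pi:=P(L>0)$, and let $\kappa>1$ satisfy $\kappa\pi<1$. The indirect utility of Arrow's problem is
\[
\Ic\varphi(x):=\sup_RE\big[\varphi\big(x+\kappa E[R(L)]-R(L)\big)\big],\qquad x\geq0,
\]
where $R$ runs over the contracts for which the final wealth is nonnegative. For such a contract, $y=x+\kappa E[R(L)]$ satisfies $y\leq x+\kappa\pi y$. So the final wealth lies in $[0,x/(1-\kappa\pi)]$, and
\begin{equation}\label{Ibound}
\varphi(x)\leq\Ic\varphi(x)\leq\varphi\big(x/(1-\kappa\pi)\big).
\end{equation}

\begin{Theorem}\label{static}
Assume that the law of $L$ has a nonincreasing density $f$ on $(0,\infty)$. If $0\leq p\leq1/2$ and $\varphi\in\Kc_p$ is finite at $0$, then $\Ic\varphi\in\Kc_p$.
\end{Theorem}
\pf
Since the final wealth is bounded, $\Ic\varphi$ is strictly increasing, and $\Ic$ is continuous for locally uniform convergence. By Lemma \ref{closure} we may assume that $\varphi$ is smooth. Put $w=\varphi'$ and $A=-w'/w$. Let $\nu$ be the law of $L$, and take $f$ right-continuous.

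\smallskip\noindent{\it Step 1: the optimal contract.} For $x>0$ and $d\geq0$ set
\[
y=x+\kappa E[L\wedge d],\qquad m=y-d,\qquad \sigma=1-\kappa P(L>d)\in[1-\kappa\pi,1].
\]
With the deductible $d$, the best final wealth is $y$ and the floor is $m$. We have $\partial_dy=1-\sigma$ and $\partial_dm=-\sigma$. As long as $m>0$, define
\[
W=E[w(y-L\wedge d)],\qquad N_k=(-1)^k\int_{[0,d]}w^{(k)}(y-z)\,\nu(dz),\quad k=0,1,2.
\]
The function $\Phi(x,d)=w(m)-\kappa W=\sigma w(m)-\kappa N_0$ is $C^1$. It is negative at $d=0$ and tends to $+\infty$ as $m\downarrow0$, and
\[
\partial_d\Phi=-\sigma^2w'(m)+\kappa(1-\sigma)N_1>0 .
\]
For the limit, note that $N_0/w(m)\to0$ by dominated convergence, because $w(0^+)=\infty$. So $\Phi(x,\cdot)$ has a unique zero $d(x)>0$, which is $C^1$ in $x$. From now on everything is evaluated at $d(x)$, so that
\begin{equation}\label{foc}
w(m)=\kappa W,\qquad N_0=\sigma W .
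\end{equation}
Let $\xi^*=y-L\wedge d$, and let $\xi$ be the final wealth given by a feasible contract $R$ from any initial wealth $x_1$. By concavity,
\[
E\varphi(\xi)-E\varphi(\xi^*)\leq W(x_1-x)+E\big[(\kappa W-w(\xi^*))(R(L)-L\wedge d)\big]\leq W(x_1-x).
\]
Indeed, the first factor in the last expectation vanishes on $\{L>d\}$. On $\{L\leq d\}$ it is nonnegative, and the second factor is nonpositive. Thus $\xi^*$ is optimal and $(\Ic\varphi)'=W$.

\smallskip\noindent{\it Step 2: the risk tolerance.} Let $\bar A=N_1/N_0$. It is an average of $A$ over $[m,y]$, so $A(y)\leq\bar A\leq A(m)$. We differentiate in $x$ the definition of $y$, the definition of $W$, and the relation $w(m)=\kappa W$. This gives
\[
1=\sigma y'+(1-\sigma)m',\qquad -\frac{W'}W=\sigma\bar Ay'+(1-\sigma)A(m)m',\qquad -\frac{W'}W=A(m)m'.
\]
Hence $\bar Ay'=A(m)m'=-W'/W=1/\Tc$, where
\begin{equation}\label{tol}
\Tc=\frac\sigma{\bar A}+\frac{1-\sigma}{A(m)}.
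\end{equation}
Let a dot denote $\Tc$ times the right derivative in $x$. Then $\dot y=1/\bar A$, $\dot m=1/A(m)$ and $\dot d=\Delta:=1/\bar A-1/A(m)\geq0$. As $d$ is nondecreasing and $f$ is right-continuous, the following derivatives exist at every point:
\[
\dot\sigma=\kappa f(d)\Delta,\qquad \dot N_0=-N_0+f(d)w(m)\Delta,\qquad \dot N_1=-N_2/\bar A+f(d)w(m)A(m)\Delta .
\]
By (\ref{foc}) and (\ref{tol}),
\[
\dot\Tc=\frac{f(d)w(m)\Delta^2}{W}+\frac{N_2/\bar A^2-N_0-f(d)w(m)A(m)\Delta^2}{W\bar A}+\frac{1-\sigma}{A(m)}\Big(\frac1A\Big)'(m),
\]
which we rearrange as
\begin{equation}\label{dT}
\dot\Tc-p\Tc=\frac{1-\sigma}{A(m)}\Big[\Big(\frac1A\Big)'(m)-p\Big]
+\frac{N_2-(1+p)\bar A^2N_0-f(d)w(m)A(m)\big(1-\bar A/A(m)\big)^3}{W\bar A^3}.
\end{equation}
The first term is nonnegative. It remains to control the cubic term, which comes from the motion of the deductible.

\smallskip\noindent{\it Step 3: compensation by the small claims.} For $z\in[0,d]$ put $w_z=w(y-z)$, $A_z=A(y-z)$ and $B_z=\partial_zA_z-pA_z^2$. Then $\partial_zw_z=A_zw_z$, and $B_z\geq0$ because $\varphi\in\Kc_p$. Since $w''(y-z)=w_z[(1+p)A_z^2+B_z]$, the definition of $\bar A$ gives
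\begin{equation}\label{var}
N_2-(1+p)\bar A^2N_0=\int_{[0,d]}Q_z\,\nu(dz),\qquad Q_z:=w_z\big[(1+p)(A_z-\bar A)^2+B_z\big]\geq0 .
\end{equation}
Choose $z_0\in[0,d]$ with $A_{z_0}=\bar A$. On $[z_0,d]$ set $s=1-\bar A/A_z\in[0,1)$ and $\Psi_z=w_zA_zs^3$. Then
\[
\partial_z\Psi_z=w_z\big[A_z^2s^3+(pA_z^2+B_z)(3s^2-2s^3)\big],
\]
and therefore
\begin{equation}\label{key}
Q_z-\partial_z\Psi_z=w_z\big[(1-2p)A_z^2s^2(1-s)+B_z(1-s)^2(1+2s)\big]\geq0 .
\end{equation}
Since $f\geq f(d)$ on $(0,d]$ and $\Psi_{z_0}=0$, we obtain
\[
\int_{[0,d]}Q_z\,\nu(dz)\geq f(d)\int_{z_0}^dQ_z\,dz\geq f(d)\Psi_d=f(d)w(m)A(m)\big(1-\bar A/A(m)\big)^3 .
\]
By (\ref{dT}) and (\ref{var}), $\dot\Tc\geq p\Tc$. The continuous function $(\ell_p(W))'=W^{-p}/\Tc$ thus has the right derivative $W^{-p}(p\Tc-\dot\Tc)/\Tc^3\leq0$ at every point. So $\ell_p(W)$ is concave.\ep

\section{Mossin's law}

In this section the menu is the general one. For small $h>0$ we split a period of length $h$ into an insurance decision, a consumption decision and a change of regime. For $\varphi=(\varphi_j)_j$, let $(\Ic_h\varphi)_i=\Ic\varphi_i$, with the loading factor $\kappa_i$ and the loss law $(1-\lambda_ih)\delta_0+\lambda_ihG_i$, where $\delta_z$ denotes a Dirac mass. Let
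\begin{align*}
(\Cc_h\varphi)_i(x)&=\max\big\{hu(c)+\varphi_i\big((1+r_ih)x+a_ih-hc\big):\ 0\leq hc\leq(1+r_ih)x+a_ih\big\},\\
(\Mc_h\varphi)_i&=(1-\delta h)\varphi_i+h\sum_jq_{ij}\varphi_j .
\end{align*}

\begin{Lemma}\label{scheme}
Assume that $u$ and $U$ are finite and Lipschitz on $[0,\infty)$. Let $t<T$ and $h=(T-t)/n$. Then $(\Ic_h\Cc_h\Mc_h)^nU$ converges pointwise to $v(t,\cdot,\cdot)$ as $n\to\infty$.
\end{Lemma}
\pf See Appendix.\ep

\begin{Theorem}\label{main}
Assume that each $G_i$ has a nonincreasing density on $(0,\infty)$, and that $u,U\in\Kc_p$ for some $p\in[0,1/2]$.\\
1) For all $(t,i)$ we have $v(t,\cdot,i)\in\Kc_p$.\\
2) The optimal contract is $R_s(z)=z\wedge d(s,X_{s^-},J_{s^-})$, and for $0<x<x'$,
\begin{equation}\label{slope}
(1-\kappa_i^{-p})(x'-x)\leq d(t,x',i)-d(t,x,i)\leq x'-x .
\end{equation}
In particular, Mossin's law holds.\\
3) Let $(X,R)$ and $(X',R')$ be the optimal wealth and contract processes started at $(t,x,i)$ and $(t,x',i)$, with $0<x<x'$. Then $X\leq X'$ on $[t,T]$ a.s., and $R\leq R'$ a.e.
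\end{Theorem}
\pf
1) For $\epsilon>0$, let $v^\epsilon$ be the value function for the utilities $u(\cdot+\epsilon)$ and $U(\cdot+\epsilon)$, which are Lipschitz and lie in $\Kc_p$. For small $h$, the operators $\Mc_h$ and $\Cc_h$ preserve $\Kc_p$ by Lemma \ref{closure}, and $\Ic_h$ does so by Theorem \ref{static}. By Lemmas \ref{scheme} and \ref{closure}, $v^\epsilon(t,\cdot,i)\in\Kc_p$. An extra initial wealth $(1+T)\epsilon$ finances an extra consumption rate $\epsilon$ and leaves at least $\epsilon$ at $T$. Hence
\[
v(t,x,i)\leq v^\epsilon(t,x,i)\leq v(t,x+(1+T)\epsilon,i),
\]
and we let $\epsilon\downarrow0$.

2) All points are now regular, so the form of $R_s$ follows from Lemma \ref{feedback}. Put $w=v_x(t,\cdot,i)$ and $k=\ell_p(w)$, which is concave and strictly increasing. By (\ref{ded}),
\[
m:=x-d(t,x,i)=\inf\{\xi>0:\ w(\xi)\leq\kappa_iw(x)\}.
\]
Define $m'$ likewise from $x'$. Clearly $m\leq m'$, which is the upper bound in (\ref{slope}). If $m<m'$, then $w(m')=\kappa_iw(x')$ and $w(m^+)\leq\kappa_iw(x)$, so
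\[
k(m')-k(m^+)\leq\kappa_i^{-p}\big(k(x')-k(x)\big).
\]
As $m\leq x$ and $m'\leq x'$, the mean slope of $k$ on $(m,m')$ is at least its mean slope on $(x,x')$. Hence $m'-m\leq\kappa_i^{-p}(x'-x)$, which is the lower bound.

3) Let $\zeta=\inf\{s:X_s\geq X'_s\}\wedge T$. By 2), the wealth just after a claim is a nondecreasing function of the wealth just before it. So $X\leq X'$ on $[t,\zeta]$, and $X_\zeta=X'_\zeta$ on $\{\zeta<T\}$. Exchange the two strategies after $\zeta$. The new strategies are admissible and the sum of the two payoffs is unchanged, so both are optimal. By uniqueness, $X=X'$ after $\zeta$. The inequality $R\leq R'$ then follows from 2).\ep

\begin{Remark}
{\rm The theorem has a simple form in the dual variable used in \cite{mnif}. Let $\tilde v(t,y,i)=\sup_x\{v(t,x,i)-xy\}$. Then $-\tilde v_y$ is a convex function of $\log y$, and the deductible at $y=v_x(t,x,i)$ is $\tilde v_y(t,\kappa_iy,i)-\tilde v_y(t,y,i)$. It equals the whole wealth exactly when $\kappa_iy$ lies in the jump region $\{\tilde v_y=0\}$.}
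\end{Remark}

\section{Sharpness}

We need two tools. The first one reads a constraint on the Hamiltonian from short horizons.

\begin{Lemma}\label{lin}
Let $p\geq0$, and let $U\in\Kc_p$ be such that $\ell_p(U')$ is affine. Let $\varphi_\tau\in\Kc_p$ satisfy $(\varphi_\tau-U)/\tau\to H$ pointwise on $(0,\infty)$ as $\tau\downarrow0$, with $H$ finite. Then $H$ is $C^1$ and $H'/(U')^{1+p}$ is convex.
\end{Lemma}
\pf
The function $e_\tau=(\ell_p(U')-\ell_p(\varphi_\tau'))/\tau$ is convex. We have $(\varphi'_\tau-U')/\tau=\xi_\tau^{1+p}e_\tau$, with $\xi_\tau$ between $\varphi_\tau'$ and $U'$. By concavity, $\xi_\tau\to U'$ locally uniformly. By the mean value theorem, each fixed interval contains a point, depending on $\tau$, at which $e_\tau$ stays bounded. Being convex, the $e_\tau$ are then locally uniformly bounded, and a subsequence converges locally uniformly to a convex function $e$. Integration gives $H'=(U')^{1+p}e$.\ep

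The second tool turns the curvature of a value function into a choice of contract. Consider a regime with claim law $G$, whose essential supremum is $\bar z$, and with loading factor $\kappa$. For the general menu let $\rho=\delta_1$, $\bar\theta=\bar z$ and $\theta^*=d$. For the proportional menu let $\rho(dz)=zG(dz)/\int z\,dG$ and $\bar\theta=1$, and write $R^*(z)=\theta^*z$. For $0<\theta<\bar\theta$ and a concave strictly increasing $\varphi$, set
\[
\Gamma_\theta\varphi(x)=\frac1{\varphi'(x)}\int\varphi'(x-\theta z)\,\rho(dz)\geq1 .
\]
This is defined for all $x>\theta\max({\rm supp}\,\rho)$ outside a countable set. Where defined, it is continuous in $x$, and in $\varphi$ for pointwise convergence. With $\varphi=v(t,\cdot,i)$, differentiation of the concave function maximized by $\theta^*$ shows that
\begin{equation}\label{test}
\Gamma_\theta\varphi(x)<\kappa\ \Longrightarrow\ \theta^*>\theta,\qquad\qquad
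\Gamma_\theta\varphi(x)>\kappa\ \Longrightarrow\ \theta^*<\theta .
\end{equation}

A \emph{basic model} has one regime, no consumption, $r=a=\delta=0$ and $U(0)$ finite. We write $V(\tau,x)$ for its value with horizon $\tau$. For $U=x^\eta/\eta$ we write $V_\eta$, and we allow $\eta=1$ in this notation. By (\ref{bound}), $V_\eta\to V_1$ locally uniformly as $\eta\uparrow1$. A \emph{repricing} of a basic model adds an initial regime $0$, which differs only by its loading factor $\kappa_0$ and is left for good at a rate $q\in\mathbb N$. Let $v^q$ be its value function.

\begin{Lemma}\label{reprice}
For all $\kappa_0>1$ and $x>0$, we have $v^q(0,x,0)\to V(T,x)$ as $q\to\infty$.
\end{Lemma}
\pf
We may assume $U(0)=0$. Dynamic programming on $[0,h]$, with full cover for the lower bound, gives
\[
(1-e^{-qh})V(T-h,x)\leq v^q(0,x,0)\leq V(T-h,x+Kh)+Ke^{-qh}.
\]
Let $q\to\infty$ and then $h\downarrow0$.\ep

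\begin{Theorem}\label{converse}
Assume either that the menu is general and $G$ has no nonincreasing density on $(0,\infty)$, or that the menu is proportional and $G$ is any bounded claim law. Let $\lambda>0$ and $\kappa>1$. Then there is $T>0$ such that, for all $\eta<1$ close to $1$, the value function $V_\eta(T,\cdot)$ is not DARA, and Mossin's law fails in a repricing of this basic model.
\end{Theorem}
\pf
Let $\psi(x)$ be the maximum of $\int R\,dG$ over the contracts $R\leq x$ of the menu. We have $E[X_\tau]=x+(\kappa-1)\lambda E\int_0^\tau\!\int R_s\,dG\,ds$. Therefore
\[
(1-e^{-\lambda\tau})\psi(x)\leq\frac{V_1(\tau,x)-x}{\kappa-1}\leq\lambda\tau\,\psi(x+K\tau),
\]
where the lower bound is obtained by keeping the maximizing contract until the first claim. If $V_1(\tau,\cdot)\in\Kc_0$ for all $\tau$, Lemma \ref{lin} shows that $\psi$ is $C^1$ with a convex derivative. For the general menu, $\psi(x)=\int_0^x\bar G$, so $G$ would have a nonincreasing density. For the proportional menu, $\psi(x)=(1\wedge(x/\bar z))\int z\,dG$, which is not $C^1$. Hence $V_1(T,\cdot)\notin\Kc_0$ for some $T$. By Lemma \ref{closure}, $\varphi:=V_\eta(T,\cdot)\notin\Kc_0$ for $\eta$ close to $1$.

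Suppose that $\Gamma_\theta\varphi$ is nonincreasing for all small $\theta=1/n$. Then so are the nonnegative functions $g_\theta=(\Gamma_\theta\varphi-1)/(\theta\int z\,d\rho)$. They converge a.e.\ to a finite limit $g$, since the monotone function $\varphi'$ is a.e.\ differentiable. So they are locally uniformly bounded. On the other hand, $\varphi'g_\theta\to-\varphi''$ in the sense of distributions. Thus $\varphi''=-g\varphi'$ with $g$ nonincreasing, and $\varphi\in\Kc_0$, which is false.

We can therefore find $\theta<\bar\theta$, $x_1<x_2$ and $\kappa_0>1$ with
\[
\Gamma_\theta\varphi(x_1)<\kappa_0<\Gamma_\theta\varphi(x_2).
\]
Moving $x_1$ and $x_2$ slightly, we avoid the countable exceptional sets of all the functions $v^q(0,\cdot,0)$. By Lemma \ref{reprice}, the same inequalities hold for $v^q(0,\cdot,0)$ when $q$ is large. Then (\ref{test}) gives $\theta^*(0,x_1,0)>\theta>\theta^*(0,x_2,0)$.\ep

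Theorems \ref{main} and \ref{converse} together give the criterion announced in the introduction.

\begin{Corollary}
Fix a claim law $G$, and consider all models with the general menu, $G_i=G$ for every $i$, and DARA utilities. The following are equivalent:\\
(i) $G$ has a nonincreasing density on $(0,\infty)$;\\
(ii) the value function is DARA in all these models;\\
(iii) Mossin's law holds in all these models.
\end{Corollary}

The proof that (iii) implies (i) uses a loading that changes once. We do not claim that constant coefficients suffice for every $G$. They do suffice for Poisson shocks, where the two menus coincide.

\begin{Theorem}\label{poisson}
Consider the model of \cite{mnif} with claims of size $1$, intensity $\lambda$ and $\alpha=\beta>\lambda$. For every $\eta<1$ close to $1$, Mossin's law fails when the horizon is long enough.
\end{Theorem}
\pf See Appendix.\ep

Next we show that the factor $1-2p$ in (\ref{key}) marks a true threshold.

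\begin{Theorem}\label{cons}
Let the menu be general and $u'(x)=U'(x)=x^{-\gamma}$.\\
1) If $\gamma\geq2$ and each $G_i$ has a nonincreasing density, then $c^*(t,\cdot,i)$ is concave for all $(t,i)$.\\
2) Let $0<\gamma<2$. Take one regime, $r=a=\delta=0$, and any $G$ with a bounded nonincreasing density $g$. Then $c^*(t,\cdot)$ fails to be concave for some $t$ arbitrarily close to $T$.
\end{Theorem}
\pf
In both cases $v$ is $C^1$ in $x$ by Theorem \ref{main}, and $c^*=v_x^{-1/\gamma}$. So $c^*$ is concave if and only if $v\in\Kc_{1/\gamma}$, and 1) follows from Theorem \ref{main}.

For 2), put $s_0=1-\kappa^{-1/\gamma}$ and $k(s)=\kappa-(1-s)^{-\gamma}$, which is positive on $[0,s_0)$. By (\ref{ham}),
\[
H(T,x)=u(x)-x^{1-\gamma}+\lambda x^{1-\gamma}\int_0^{s_0}\bar G(xs)k(s)\,ds .
\]
Hence $x^{1+\gamma}H_x(T,x)=\gamma x+\lambda x\Theta(x)$, where
\[
\Theta(x)=\int_0^{s_0}\big[(1-\gamma)\bar G(xs)-xs\,g(xs)\big]k(s)\,ds .
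\]
If $c^*(t,\cdot)$ is concave for all $t$ near $T$, then $x\Theta(x)$ is convex by Lemmas \ref{feedback} and \ref{lin}. It vanishes at $0$, so $\Theta$ is nondecreasing. But as $x\downarrow0$,
\[
\Theta(x)=\Theta(0)+(\gamma-2)\,g(0^+)\,x\int_0^{s_0}sk(s)\,ds+o(x),
\]
which contradicts $\gamma<2$.\ep

Finally, Theorem \ref{main} is not a case of a general comparison between agents, because no such comparison holds.

\begin{Theorem}\label{nopratt}
Let the menu be general, and let $G$ have a nonincreasing density. There are two DARA utilities, the first a concave transform of the second, and a repricing of a basic model in which the first agent retains strictly more risk than the second at some common date, wealth and regime.
\end{Theorem}
\pf
Fix $\lambda$, $\kappa$ and $0<x_*<d_0<\bar z$, and let $A=(\log\kappa)/d_0$. For $\epsilon\geq0$ define
\[
(U^\epsilon)'(x)=\exp\big(-Ax+\epsilon(x_*-x)_+\big),\qquad U^\epsilon(x_*)=0 .
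\]
Then $U^\epsilon\in\Kc_0$ is a concave transform of $U^0$, and the two agree on $[x_*,\infty)$. Let $V^\epsilon$ be the value in the basic model, and $H^\epsilon$ the expression (\ref{ham}) for $U^\epsilon$. For $x>x_*$, Lemma \ref{feedback} and dominated convergence give
\[
\lim_{\tau\downarrow0}\frac{(V^0-V^\epsilon)(\tau,x)}\tau=(H^0-H^\epsilon)(x),\qquad
\lim_{\epsilon\downarrow0}\frac{(H^0-H^\epsilon)(x)}\epsilon=D(x),
\]
where
\[
D(x)=\lambda\int_0^{x\wedge d_0}\bar G(z)\,(x_*-x+z)_+\,e^{-A(x-z)}dz .
\]
At $d_0$ the derivative of $D$ drops by $\lambda\bar G(d_0)x_*>0$. So $D$ is not a convex function of $U^0$. A strict violation of convexity at three points persists under small perturbations. Hence, for small $\epsilon$ and then small $T$, $(V^0-V^\epsilon)(T,\cdot)$ is not a convex function of $V^0(T,\cdot)$. That is, the continuous function $V^\epsilon_x(T,\cdot)/V^0_x(T,\cdot)$ is not nonincreasing. So there are $x$, $\theta<x\wedge\bar z$ and $\kappa_0>1$ with
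\[
\Gamma_\theta V^\epsilon(T,\cdot)(x)<\kappa_0<\Gamma_\theta V^0(T,\cdot)(x).
\]
By Lemma \ref{reprice} and (\ref{test}), for large $q$ the deductible at $(0,x,0)$ is above $\theta$ for $U^\epsilon$ and below $\theta$ for $U^0$.\ep

\section{Appendix}

For $\varphi=(\varphi_j)_j$, let $S_h\varphi(x,i)$ be the supremum of
\begin{equation}\label{payoff}
E\Big[\int_0^he^{-\delta s}u(c_s)\,ds+e^{-\delta h}\varphi_{J_h}(X_h)\Big]
\end{equation}
over the admissible strategies started at $(x,i)$.

\subsection{Proof of Lemma \ref{basic}}

The dynamics are linear and the constraints convex, so $v$ is concave and nondecreasing in $x$. It is bounded, uniformly in $t$, for $x$ in a compact subset of $(0,\infty)$: use (\ref{bound}) from above, and the strategy $R=0$, $c=x/(2T)$ from below. So $v$ is locally Lipschitz in $x$, uniformly in $t$.

The dynamic programming principle $v(t,\cdot)=S_hv(t+h,\cdot)$ holds by the usual conditioning and pasting. No measurable selection is needed: from a wealth $x>0$, one uses a nearly optimal strategy for a point of a countable grid just below $x$. By (\ref{bound}) and $u'(\infty)=0$, we have $\int_t^{t+h}u(c_s)_+ds=o(1)$ uniformly over strategies. Taking $c=1$ and $R=0$ for the lower bound, we get
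\[
v(t+h,x-h,i)-Kh\leq v(t,x,i)\leq v(t+h,x+Kh,i)+o(1),
\]
so $v$ is continuous.

Let $x_n\downarrow x\geq0$, and take $1/n$-optimal strategies from $x_n$. Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e.\ in $[0,\infty]$ \cite[Lemma A1.1]{ds}. By concavity we may thus assume that $(c^n,R^n)$ converges a.e.\ to a predictable $(c,R)$, while the payoffs tend to $v(t,x^+,i)$. In the variation of constants formula for $X^n$, the terms containing $R^n$ converge by dominated convergence. Fatou's lemma for the consumption term then gives $X_s\geq\limsup X^n_s\geq0$. The variables $U(X_T^n)$ are bounded above, and the $u(c^n)_+$ are uniformly integrable. So the payoff of $(c,R)$ from $x$ is at least $v(t,x^+,i)$. This proves existence and continuity at $0$.

Suppose that two admissible strategies, started at $x$ and $x'$, have the same consumption and terminal wealth. Under the equivalent probability that multiplies the claim intensity by $\kappa_{J_{s^-}}$, the process $X-X'$, discounted at the rate $r_J$, is a bounded martingale that vanishes at $T$. So $x=x'$ and $X=X'$, and $R=R'$ a.e.\ by comparing the jumps. The strict concavity of $u$ and $U$ now gives uniqueness and the strict concavity of $v$. Being nondecreasing, $v$ is strictly increasing.\ep

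\subsection{Proof of Lemma \ref{feedback}}

We begin with an estimate that will also be used in the next proof. Call an \emph{event} a claim or a change of regime, and put $\Lambda=\lambda_i-q_{ii}$. Until the first event, a strategy started at $(x,i)$ coincides with a deterministic function $(c_s^0,R_s^0)$. Let $(\bar c,\bar R)$ be the average of this function over $[0,h]$, and let $\bar b=b_i(x,\bar c,\bar R)$. Assume that $u(0)$ is finite and that the $\varphi_j$ are finite, concave and nondecreasing on $[0,\infty)$. Then (\ref{payoff}) is at most
\begin{equation}\label{upper}
\begin{split}
hu(\bar c)&+\big(1-(\delta+\Lambda)h\big)\varphi_i(x+h\bar b+Kh^2)\\
&+\lambda_ih\int\varphi_i(x+Kh-\bar R)\,dG_i+h\sum_{j\neq i}q_{ij}\varphi_j(x+Kh)+o(h),
\end{split}
\end{equation}
and all the arguments are nonnegative. The remainder is uniform over strategies, bounded $x$ and locally uniformly bounded $\varphi$.

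To see this, note that $\int_0^h|u(c_s)|ds=o(1)$ uniformly. So the running term of (\ref{payoff}) is $\int_0^hu(c^0_s)ds+o(h)$. With probability $e^{-\Lambda h}$ there is no event, and then $X_h\leq x+h\bar b+Kh^2$. The only event is a claim at $(s,z)$ with probability $\lambda_ie^{-\Lambda h}ds\,G_i(dz)$, and then $X_h\leq x+Kh-R^0_s(z)$. The only event is a change to $j$ with probability $q_{ij}h+O(h^2)$. The other cases have probability $O(h^2)$. Jensen's inequality in $s$ gives (\ref{upper}).

\smallskip
1) and 2) Put $D_h=(v(t,x,i)-v(t+h,x,i))/h$ if $t<T$. If $t=T$, put $D_h=(v(T-h,x,i)-U(x))/h$, and read $U$ for $v(t+h,\cdot)$ below. By concavity and continuity, the supergradients of $v(t+h,\cdot,i)$ at points tending to $x$ converge to $v_x(t,x,i)$.

Use a constant rate $c>0$, a contract $R\leq(1-\epsilon)x$ until the first event, and full cover after it. For small $h$ the wealth stays away from $0$, and dynamic programming gives $\liminf D_h\geq\Hc(c,R)$. Any feasible pair is approximated by the pairs $(c+\epsilon,(1-\epsilon)R)$. Hence $\liminf D_h\geq H$.

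For the converse, fix $\epsilon\in(0,x)$. Apply (\ref{upper}) to the optimal strategy, with $u(\cdot+\epsilon)$ in place of $u$. For $\varphi_j$, take the concave majorant of $v(t+h,\cdot,j)$ obtained by replacing it on $[0,\epsilon]$ by its right tangent at $\epsilon$. Note that $\varphi_j\leq v(t+h,\cdot+\epsilon,j)$. We obtain
\[
D_h\leq\Hc_\epsilon(\bar c,\bar R)+(1+\bar c)\,o(1),
\]
where $\Hc_\epsilon$ is $\Hc$ with $u(c+\epsilon)$ and $v(t,x+2\epsilon-R,i)$ in place of $u(c)$ and $v(t,x-R,i)$. Since $v_x(t,x,i)>0=u'(\infty)$, the averages $\bar c$ stay bounded.

Let $(c,R)$ be a weak limit point of $(\bar c,\bar R)$. Then $R$ is in the menu and $R\leq x$. The functional $\Hc_\epsilon$ is concave and continuous on $\{R\leq x+\epsilon\}$, hence weakly upper semicontinuous. Along the corresponding sequence, $H\leq\limsup D_h\leq\Hc_\epsilon(c,R)$. As $\epsilon\downarrow0$, the right-hand side decreases to $\Hc(c,R)\leq H$. So $(c,R)$ is a maximizer, and it is unique by strict concavity. Hence $(\bar c,\bar R)$ converges weakly, and $D_h\to H$. Almost surely there is no event in $(t,t+h]$ for small $h$, so these averages are those of the optimal strategy.

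3) Fix $s<T$. By dynamic programming, the continuation of the optimal strategy is a.s.\ optimal from $(s,X_s,J_s)$. By 1), its averages over $[s,s+h]$ converge to $(c^*,R^*)(s,X_s,J_s)$ on $\{X_s>0\}$. Fubini's theorem and Lebesgue's differentiation theorem conclude the proof.\ep

\subsection{Proof of Lemma \ref{scheme}}

Let $\hat S_h=\Ic_h\Cc_h\Mc_h$ and $\varphi^k=\hat S_h^kU$ for $kh\leq T$. These functions are concave and increasing.

\smallskip\noindent{\it Step 1: bounds on the slopes.} The operator $\Mc_h$ does not increase a common Lipschitz constant $l$. The operator $\Cc_h$ turns it into at most $(1+Kh)\max(l,u'(0))$. By (\ref{Ibound}) and concavity, $\Ic_h$ multiplies it by at most $1+Kh$. So the $\varphi^k$ are uniformly Lipschitz.

Extra wealth can always be carried forward. Hence, if the slopes of $\varphi^k$ are at least $l$ on $[0,M+K(1+M)h]$, those of $\varphi^{k+1}$ are at least $(1-\delta h)l$ on $[0,M]$. So the slopes are also bounded away from $0$ on bounded sets, uniformly in $k$ and $h$.

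\smallskip\noindent{\it Step 2: a common approximation.} Fix $M$. Let $\varphi=\varphi^k$, extended to $\mathbb R$ by its tangent at $0$, and let $x\in[0,M]$. All estimates below are uniform in $k$, $i$ and $x$. Define
\[
F(c,R)=hu(c)+\varphi_i\big(x+hb_i(x,c,R)\big)+h\Lc^R\varphi(x,i).
\]
Let $F^*$ be its supremum over the $c\geq0$ and the contracts $R\leq x$ such that $x+hb_i\geq0$. By Step 1,
\begin{equation}\label{coer}
F(c,R)\leq F(0,0)+h\big(K+u(c)-c/K\big),
\end{equation}
so only bounded $c$ matter. Moreover,
\begin{equation}\label{repair}
R\leq x+Kh\ \mbox{ and }\ x+hb_i(x,c,R)\geq-Kh^2\quad\Longrightarrow\quad F(c,R)\leq F^*+O(h^2).
\end{equation}
Indeed, for large $K'$ the pair $((c-K'h)_+,R\wedge x)$ is feasible, because $b_i\geq0$ when consumption is zero. This replacement changes $F$ by $O(h^2)$.

Let $\psi=\Cc_h\Mc_h\varphi$. By Step 1 the maximizing $c$ in $\Cc_h$ is bounded. So for bounded $y$ we have $\psi_i(y)=\varphi_i(y)+O(h)$ and
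\[
\psi_i(y)=(\Cc_h\varphi)_i(y)+h\Big(\sum_jq_{ij}\varphi_j(y)-\delta\varphi_i(y)\Big)+O(h^2).
\]
With $y=x+\kappa_i\lambda_ih\int R\,dG_i$,
\[
\hat S_h\varphi(x,i)=\sup_{R\leq y}\Big\{\psi_i(y)+\lambda_ih\int[\psi_i(y-R)-\psi_i(y)]\,dG_i\Big\}.
\]
Up to $O(h^2)$, this is the supremum of $F$ over a set that contains the feasible set of $F^*$ and satisfies the hypothesis of (\ref{repair}). Hence $\hat S_h\varphi=F^*+O(h^2)$.

By (\ref{upper}), the payoff (\ref{payoff}) of any admissible strategy is at most $F(\bar c,\bar R)+Kh^2\bar c+o(h)$, and $(\bar c,\bar R)$ satisfies the hypothesis of (\ref{repair}). With (\ref{coer}) this gives $S_h\varphi\leq F^*+o(h)$.

Conversely, let $(c,R)$ be feasible for $F^*$, with $c$ bounded. Use $c'=(c-K'h)_+$ and $R\wedge X_{s^-}$ until the first event, and $(0,0)$ after it. Before the first event the drift is $b_i(x,c',R)+O(h)$, with a constant independent of $K'$. For large $K'$, either $c'=0$ and $X$ is nondecreasing, or $X_s\geq x+sb_i(x,c,R)\geq0$. So the strategy is admissible, and its payoff is $F(c,R)+O(h^2)$. We have proved that $S_h\varphi^k-\hat S_h\varphi^k=o(h)$ uniformly on $[0,M]$.

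\smallskip\noindent{\it Step 3: summation.} Let $e_k(M)$ be the supremum of $|v(T-kh,\cdot)-\varphi^k|$ over $[0,M]$ and over the regimes. By dynamic programming, (\ref{bound}) and Step 2,
\[
e_{k+1}(M)\leq e_k\big(M+K(1+M)h\big)+o(h).
\]
Over $n\leq T/h$ steps the arguments stay bounded, so $e_n(M)\to0$.\ep

\subsection{Proof of Theorem \ref{poisson}}

This is the basic model with $G=\delta_1$ and $\kappa=\beta/\lambda$. The wealth follows $dX=\theta(\beta\,ds-dN)$, where $N$ counts the claims and $0\leq\theta_s\leq1\wedge X_{s^-}$. Write $V=V_1$. The functions $V_\eta$, $\eta\leq1$, are locally Lipschitz for $x>0$, since they are concave in $x$ and $V_\eta(\tau,x)\leq V_\eta(\tau+h,x)\leq V_\eta(\tau,x+\beta h)$.

\smallskip\noindent{\it Step 1: the risk neutral value.} Put $\omega(\tau)=e^{(\beta-\lambda)\tau}$ and $x_0(\tau)=e^{-\beta\tau}$. For any admissible strategy,
\[
\omega(\tau)x-E[X_\tau]=(\beta-\lambda)\int_0^\tau\omega(\tau-s)E[X_s-\theta_s]\,ds\geq0 .
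\]
If $x\leq x_0(\tau)$, the strategy $\theta_s=X_{s^-}$ is admissible, so $V(\tau,x)=\omega(\tau)x$. If $x>x_0(\tau)$ and $\tau>0$, the right-hand side is bounded away from $0$. Otherwise, along a sequence of strategies, the claim-free path would satisfy $\int_0^\tau(X_s-\theta_s)ds\to0$. It would then converge uniformly to $xe^{\beta s}$, which exceeds $1\geq\theta_s$ near $\tau$, a contradiction. Thus
\begin{equation}\label{flat}
V_x(\tau,\cdot)=\omega(\tau)\ \mbox{ on }(0,x_0(\tau)),\quad\mbox{and }V(\tau,\cdot)\mbox{ is affine on no neighbourhood of }x_0(\tau).
\end{equation}
The left derivative satisfies $1\leq V_x(\tau,1^-)\leq V(\tau,1)\leq1+\beta\tau$. Hence
\[
\tau_1:=\inf\{\tau:\ \kappa V_x(\tau,1^-)\leq\omega(\tau)\}\in(0,\infty).
\]

\smallskip\noindent{\it Step 2: consequences of Mossin's law.} Suppose that the law holds for all horizons along a sequence $\eta_n\uparrow1$. Let $\theta_n(\tau,x)\in[0,1]$ be the optimal retention. Fix $\tau\in(0,\tau_1)$ and a rational $\theta\in(0,1)$. For a.e.\ $x\in(\theta,1)$,
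\[
\Gamma_\theta V(\tau,\cdot)(x)\leq\omega(\tau)/V_x(\tau,1^-)<\kappa .
\]
By (\ref{test}), $\theta_n(\tau,x)>\theta$ for large $n$. By Mossin's law the same is true at larger wealth levels. Hence
\begin{equation}\label{bold}
\theta_n(\tau,x)\to1\quad\mbox{for }0<\tau<\tau_1\mbox{ and a.e.\ }x>1 .
\end{equation}

By (\ref{test}) again, $\Gamma_\theta V(\tau,\cdot)(x)\leq\kappa$ for a.e.\ $x>1$. If $x<1+x_0(\tau)$, we can choose $\theta>x-x_0(\tau)$, and (\ref{flat}) gives $\kappa V_x(\tau,x)\geq\omega(\tau)$. Letting $\tau\uparrow\tau_1$, this holds at $\tau_1$ for a.e.\ $x\in(1,1+x_1)$, where $x_1:=x_0(\tau_1)<1$. The definition of $\tau_1$ and the continuity of $V$ give the opposite inequality for a.e.\ $x>1$. So $V(\tau_1,\cdot)$ is affine on $[1,1+x_1]$.

\smallskip\noindent{\it Step 3: the contradiction.} By (\ref{hjb}), almost everywhere,
\[
\partial_\tau V_{\eta_n}=\beta\theta_n\,\partial_xV_{\eta_n}+\lambda\big[V_{\eta_n}(\tau,x-\theta_n)-V_{\eta_n}(\tau,x)\big].
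\]
By (\ref{bold}) and dominated convergence, $V$ satisfies this equation with $\theta_n$ replaced by $1$, in the sense of distributions on $(0,\tau_1)\times(1,\infty)$. Integrating along characteristics, we get for $x\geq1$
\[
V(\tau_1,x)=e^{-\lambda\tau_1}(x+\beta\tau_1)+\lambda\int_0^{\tau_1}e^{-\lambda s}V(\tau_1-s,x+\beta s-1)\,ds .
\]
The integrand is concave in $x$ and continuous in $s$, and the left-hand side is affine on $[1,1+x_1]$. So $V(\tau_1-s,\cdot)$ is affine on $[\beta s,\beta s+x_1]$ for every $s\in(0,\tau_1)$. Since $x_1<1$, the point $x_0(\tau_1-s)=x_1e^{\beta s}$ lies in the interior of this interval for small $s>0$. This contradicts (\ref{flat}).

So for each $\eta$ close to $1$ the law fails at some remaining time $\tau$, and hence for every horizon $T\geq\tau$.\ep

\end{document}
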